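# The merged-staircase property is not nearly sufficient for plain SGD: an exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer networks in the mean-field regime learn almost every merged-staircase function on the $d$-dimensional hypercube from $O(d)$ samples. This was proved for a schedule that trains one layer at a time. We show that it fails when the layers are trained together.

We consider ordinary sigmoid networks, with trained random biases or without biases, and unmodified SGD, with no projection or normalization of the weights. We construct an open set of merged-staircase functions on which all neurons merge into one and stay merged. The dimension-free dynamics keeps 99% of the trivial risk forever, even if the first-layer learning rate decays like $1/t$. With any sufficiently small step size, SGD does the same for $e^{\Omega(d)}$ steps at every width up to $e^{\Omega(d)}$. Yet almost all of these functions are learned from $O(d)$ samples if the first layer is frozen after one step.

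## 1 Introduction

Consider learning a function $h_*(z)$ of $P$ unknown coordinates $z=x_I$ of a uniform input $x\in\{\pm1\}^d$. Abbe, Boix-Adserà and Misiakiewicz [ABM22] studied when SGD on a two-layer mean-field network does this from $O(d)$ samples. Their criterion is the *merged-staircase property* (MSP): the monomials of $h_*$ can be listed so that each brings in at most one new variable. They proved that MSP is necessary, and that it is sufficient outside a null set of Fourier coefficients.

These two statements have different scopes. Necessity holds for every learning-rate schedule. Sufficiency uses a special one, in which the first layer is trained briefly and then frozen, leaving a convex problem for the second layer. The simulations in [ABM22] train both layers at the same rate, and they converge on generic examples. This suggests that freezing is only a device of the proof. Indeed, the leap conjecture [ABM23, Conjecture 1] predicts that online SGD learns almost every MSP function in $\tilde O(d)$ steps.

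> *Does SGD learn almost every merged staircase when all the weights are trained together?*

We prove that it does not. In our examples every Fourier coefficient is nonzero, so the first gradient already reveals all the relevant coordinates. The failure comes later: continued training of the first layer destroys the diversity of neurons that the second layer needs.

### 1.1 Summary of main results

**(1) The dimension-free dynamics can be trapped forever.** Fix a bound on the initialization and on the ratio of the two learning rates. There is an open set of MSP functions on which the network converges to a single neuron that explains an arbitrarily small part of the target.

**(2) An exponential lower bound for SGD.** On the same set, SGD fails for $e^{cd}$ steps, at every width up to $e^{cd}$ and every batch size. The step sizes covered include those of order $1/d$ in online SGD. Thus the upper bound of the leap conjecture fails already at leap one, if the initialization and the ratio of learning rates are fixed before the target and the step size is small.

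**(3) An exponential separation from layer-wise training.** Keep the network, initialization, step size and batch size, and freeze the first layer after one step. Then $O(d)$ samples suffice for almost every function in the set.

**(4) The activation matters.** The trap exists for the logistic function and similar sigmoids. It cannot exist for $\operatorname{erf}$ or $\arctan$ networks with biases.

Section 2 gives the setting. Section 3 states (1) and (2), and Section 4 states (3) and (4). The proofs are in the appendices.

### 1.2 Further related literature

The sufficiency theorems of [ABM22, ABM23, CG24] all train layer by layer. Joint training is known to succeed on particular targets, such as XOR [Gla24]. Global convergence results for mean-field flows [CB18] take infinite width at fixed dimension and need a spread-out initialization, so they do not conflict with our bounds. The SGD lower bounds of [BS26] concern targets whose relevant directions are hard to find.

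Spurious local minima of two-layer networks are well documented, including at arbitrary width [SS18, DLS19, ZBGL26]. Ours are of the type found by Fukumizu and Amari [FA00], where many neurons copy a single one. Such a minimum can be left along a flat path that makes one output weight negative [FA00, PS18]. We prove that random initialization leads to it, and that SGD does not take the flat path out.

The closest dynamical result is by Boursier and Flammarion [BF25]. They show that gradient flow from small initialization fails at every width for ReLU networks on an open set of three-point datasets. Their argument uses the kink of the ReLU and the conservation of output signs, neither of which is available here. A failure for a specially designed activation is predicted and simulated in [MMN18].

We borrow the idea of an initial phase of non-interacting neurons from [MBG18, BF25]. The idea that gradient noise causes a drift along a manifold of minima, and can draw neurons together, appears in [BGVV20, CKYG23]. Maximum principles were used to exclude local minima in [PRSZ18].

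## 2 Joint training of two-layer networks

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $|\cdot|$ for the Euclidean norm. The network is
$$\hat f=\frac1N\sum_{j=1}^N a_j\phi_{\theta_j},\qquad \phi_\theta(x)=\sigma(w\cdot x+\beta),\qquad\theta=(w,\beta),$$
and its risk is $R=\|h_*-\hat f\|^2$. We also treat the bias-free network of [ABM22], in which $\beta=0$ is not a parameter. Each step uses a batch of $b$ samples:
$$a_j\leftarrow a_j+\frac\eta b\sum_{i=1}^b(y_i-\hat f(x_i))\phi_{\theta_j}(x_i),\qquad
\theta_j\leftarrow\theta_j+\frac{\kappa\eta}b\sum_{i=1}^b(y_i-\hat f(x_i))\,a_j\nabla_\theta\phi_{\theta_j}(x_i).\tag{SGD}$$
Plain SGD is the case $\kappa=1$. Fix $K\ge1$ and assume the following.

- **A0 (Activation).** $\sigma$ is positive and real analytic, and it is bounded together with each derivative. For some $c,C>0$,
$$\sigma'>0,\qquad|\sigma''|\le C\sigma',\qquad t\,p'(t)\le-c\min(t^2,|t|)\,p(t).$$
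Here $p=\sigma'$ with biases, and $p(t)=\frac12(\sigma'(t)+\sigma'(-t))$ without biases.
- **A1 (Data).** Every sample is fresh. The label is $h_*(z)$ plus independent centered noise bounded by $K$.
- **A2 (Initialization).** All parameters are independent. The laws $\mu_a$ of $a_j$ and $\mu_\beta$ of $\beta_j$ are supported in $[-K,K]$. The entries of $\sqrt d\,w_j$ have a symmetric sub-Gaussian law $\mu_w$ with standard deviation $s_0\in[0,K]$.

With biases, the logistic function satisfies A0, since $p'/p=-\tanh(t/2)$. Without biases, $\sigma(t)=(1+e^{t_0-t})^{-1}$ satisfies A0 when $k:=\cosh t_0<2$, since
$$\frac{p'}p=-\frac{\sinh t\,(k\cosh t+2-k^2)}{(1+k\cosh t)(k+\cosh t)}.$$
This covers both shifts, $1/2$ and $1$, used in the experiments of [ABM22].

For a probability distribution of neurons, let $\hat f_t$ be the average of $a\phi_\theta$, and consider the flow
$$\dot a=\langle h_*-\hat f_t,\phi_\theta\rangle,\qquad \dot\theta=\kappa(t)\,a\,\nabla_\theta\langle h_*-\hat f_t,\phi_\theta\rangle.\tag{GF}$$
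For the $N$ neurons above we call this the *$d$-dimensional flow*. The *dimension-free dynamics* of [ABM22], extended to allow biases, is (GF) with
$$\theta=(u,\beta,s),\quad u\in\mathbb R^P,\qquad\phi_\theta(z)=\mathbb E_G\,\sigma(u\cdot z+\beta+sG),\quad G\sim\mathsf N(0,1).$$
It starts from $a\sim\mu_a$, $u=0$, $\beta\sim\mu_\beta$ and $s=s_0$.

## 3 Lower bound for joint training

We identify functions on $\{\pm1\}^P$ with their Fourier coefficients. A function with no zero coefficient has the MSP: list its monomials by degree.

**Theorem 1.** *Let $\sigma$ satisfy A0, and let $K\ge1$ and $\varepsilon>0$. For every large enough $P$ there is a nonempty open set $\mathcal U\subset\mathbb R^{2^P}$ of functions with no zero Fourier coefficient, closed under multiplication by scalars at least $1$, such that the following holds for every $h_*\in\mathcal U$ under A1 and A2.*

*(a) For every schedule with $\frac1{K(1+t)}\le\kappa(t)\le K$, the dimension-free dynamics has $R\ge(1-\varepsilon)\|h_*\|^2$ at all times.*

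*(b) There is $c=c(h_*,\sigma,K,\mu_w)>0$ such that, if*
$$d\ge1/c,\qquad N\le e^{cd},\qquad 1/K\le\kappa\le K,\qquad\eta\le c\min(1,b/d),$$
*then with probability at least $1-e^{-cd}$, each of the first $e^{cd}$ iterates of (SGD) has $R\ge(1-\varepsilon)\|h_*\|^2$.*

By the scaling property, $\mathcal U$ fills a fraction bounded away from zero of every large ball around the origin.

**Proof ideas.** Let $h_*=Mh$ with $M$ a large constant. At first the output is negligible, and each neuron follows a gradient line of the *potential* $\Phi_h(\theta)=\langle h,\phi_\theta\rangle$. It moves uphill if $a>0$ and downhill if $a<0$.

We design $h$ in three parts. The constant term turns every output weight positive. The next term carries all neurons along a ridge, on which they forget their initial biases and weights. The remaining terms divert them from the ridge to a very sharp local maximum. The maximum is sharp enough to survive when the output is no longer negligible.

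The resulting minimum of the risk is flat, because only the average of the output weights matters. Sampling noise could therefore push some $a_j$ below zero and release that neuron. We show that the noise instead equalizes the output weights. A neuron with larger $a_j$ fluctuates more, sits lower on the peak, and loses weight to the others.

## 4 Separation from layer-wise training

**Proposition 2.** *Assume A0–A2 with $\mu_a=\mathrm{Unif}[-1,1]$, and fix $\kappa>0$ and $0<\eta\le\|\sigma\|_\infty^{-2}$. Without biases, assume also that the even part of $\sigma$ is not constant. For almost every $h_*\in\mathbb R^{2^P}$ and every $\varepsilon>0$ there are $C$ and $k$ with the following property. If $d,N\ge C$ and $b\ge Cd$, then one step of (SGD), followed by $k$ steps with $\kappa=0$, gives $R\le\varepsilon$ with probability at least $9/10$.*

This adapts the two-phase argument of [ABM22] to our activations and initializations. Take $\eta$ to be a small constant and $b=\lceil Cd\rceil$. Then Theorem 1(b) and Proposition 2 both apply, for almost every $h_*\in\mathcal U$. Freezing the first layer reduces the number of samples from at least $e^{cd}$ to $O(d)$.

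Our trap is a local maximum of the potential of the residual. For some sigmoids no such maximum exists.

**Proposition 3.** *Let $\sigma$ be bounded, analytic and nonconstant. Suppose that $Q\sigma''=\ell\sigma'$, where $Q$ is a positive polynomial of degree at most two and $\ell$ is affine. This holds for $\operatorname{erf}$ and $\arctan$. Then, with biases, $\theta\mapsto\langle g,\phi_\theta\rangle$ has no local extremum for any nonzero $g:\{\pm1\}^d\to\mathbb R$.*

## 5 Conclusion and future directions

The null set in the sufficiency theorem of [ABM22] becomes a set with nonempty interior when the layers are trained together. Polynomial increases in width or sample size do not help.

Our targets have large $P$ and large norm, both independent of $d$. They also have nonzero mean, which the proof uses. We do not know whether centered targets, or vanilla staircases, can be trapped. Three other cases remain open: large step sizes, a fixed first-layer rate decaying like $t^{-\gamma}$ with $\gamma>1$, and global convergence for the activations of Proposition 3.

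## References

- [ABM22] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. COLT 2022.
- [ABM23] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.
- [BF25] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR 26, 2025.
- [BGVV20] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.
- [BS26] D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- [CB18] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.
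- [CG24] Z. Chen, R. Ge. Mean-field analysis for learning subspace-sparse polynomials with Gaussian input. arXiv:2402.08948.
- [CKYG23] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS 2023.
- [DLS19] T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
- [FA00] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13, 2000.
- [Gla24] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. ICLR 2024.
- [MBG18] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- [MMN18] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS 115, 2018.
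- [PRSZ18] R. Panigrahy, A. Rahimi, S. Sachdeva, Q. Zhang. Convergence results for neural networks via electrodynamics. ITCS 2018.
- [PS18] H. Petzka, C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486.
- [SS18] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML 2018.
- [ZBGL26] J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

## Appendix A. Construction of the targets

In Appendices A–C, the constants $c,C$ and those implicit in $O(\cdot)$ depend only on $\sigma$ and $K$, unless we say otherwise. The parameter $L$ is sufficiently large in terms of these constants.

Let $\Phi_h$ and $\Phi_h^d$ denote $\theta\mapsto\langle h,\phi_\theta\rangle$ for the dimension-free and $d$-dimensional features. By Khintchine's inequality, the derivatives of $\theta\mapsto\phi_\theta\in L^2$ up to order three are bounded uniformly in the dimension. A *gradient line* of $\Phi$ is a solution of $\Gamma'(\lambda)=\nabla\Phi(\Gamma(\lambda))$. Put $\xi=(\beta,s)$ and $\Xi=[-K,K]\times[0,K]$. Without biases, put $\xi=s$ and $\Xi=[0,K]$.

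**Proposition 4.** *For all large $L$, and then all large $P$, there are a nonempty bounded open set $\mathcal U_0\subset\mathbb R^{2^P}$, a point $\theta_\circ=(u_\circ,\beta_\circ,0)$ with $|\beta_\circ|\le1$, and numbers $\lambda_-,\lambda_+,c_->0$ such that every $h\in\mathcal U_0$ satisfies the following.*

*(L1) Each gradient line of $\Phi_h$ with $\Gamma(0)\in\{0\}\times\Xi$ has*
$$\Phi_h(\Gamma(-\lambda_-))>c_-,\qquad\int_{-\lambda_-}^0\Phi_h(\Gamma)\,d\lambda>K^3,\qquad|\Gamma(\lambda_+)-\theta_\circ|<L^{-3}.$$

*(L2) We have $c<\Phi_h(\theta_\circ)<C$ and $|\nabla\Phi_h(\theta_\circ)|<1$. On the closed ball $\mathcal B$ of radius $L^{-11/4}$ around $\theta_\circ$,*
$$-8L^5I\preceq\nabla^2\Phi_h\preceq-\tfrac15L^3I.$$
*The same holds for $\Phi_h^d$ for every $d\ge P$, with $u_\circ$ padded by zeros.*

### A.1 Potentials in two weight variables

Call $F(r,\beta)$, $r\in\mathbb R^2$, *admissible* if it is a finite linear combination of the functions $r_1^ir_2^j\sigma^{(i+j)}(\beta)$.

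Take two disjoint blocks of $B$ coordinates of $z$, with $B$ even. Let $S\in\mathbb R^2$ be the two block sums divided by $\sqrt B$. Decompose the weights orthogonally as $(r,w^\perp)$, so that $w\cdot x=r\cdot S+w^\perp\cdot x$. In the dimension-free case, regard $G$ as one more input coordinate, whose weight $s$ is part of $w^\perp$.

Let $x^t$ have the law of $x$ given $S=t$, and define
$$\tilde F(\theta)=\mathbb E\,F(r,\beta+w^\perp\cdot x^0).$$
The variable $w^\perp\cdot x^0$ is centered, with variance between $|w^\perp|^2$ and $2|w^\perp|^2$. It is sub-Gaussian with variance proxy $2|w^\perp|^2$. To see this, generate each block from a random perfect matching, giving opposite random signs to matched coordinates.

**Lemma 5.** *For each admissible $F$ there are functions $h_B$ of $S$ such that $\Phi_{h_B}-\tilde F$ and $\Phi^d_{h_B}-\tilde F$ tend to zero in $C^2$ on bounded sets as $B\to\infty$, uniformly in $d\ge P\ge2B$.*

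*Proof.* The function $r_1^ir_2^j\sigma^{(i+j)}(\beta)$ is a derivative of $\sigma(r\cdot t+\beta)$ at $t=0$. Finite differences approximate it in $C^2$, uniformly for bounded $r$ and all $\beta$. It therefore suffices to treat $F=\sigma(r\cdot t+\beta)$ for fixed $t\in\mathbb R^2$.

Choose attainable values $t_B\to t$ of $S$, and put $h_B=\mathbf 1\{S=t_B\}/\mathbb P(S=t_B)$. Its potential is $\mathbb E\,\sigma(r\cdot t_B+\beta+w^\perp\cdot x^{t_B})$. We can obtain $x^{t_B}$ from $x^0$ by flipping $O(\sqrt B)$ random coordinates of the appropriate sign in each block. By exchangeability, every unit vector $e$ orthogonal to the block sums satisfies
$$\mathbb E\,(e\cdot(x^{t_B}-x^0))^2=O_t(B^{-1/2}).$$
Also $\mathbb E(e\cdot x^0)^4\le C$. Cauchy–Schwarz now gives convergence of the potential and of its first two derivatives. ∎

**Lemma 6.** *Every polynomial of degree at most two is the second-order Taylor polynomial at $(X,\beta)=(1,0)$ of some function in $\operatorname{span}\{X^i\sigma^{(i+3)}(\beta):i\ge0\}$.*

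*Proof.* Otherwise a nonzero combination of derivatives of order at most two at $(1,0)$ annihilates all these functions. Up to factorials, they are the Taylor coefficients in $t$ of $\sigma'''(Xt+\beta)$. By analyticity,
$$Q\sigma^{(5)}+\ell\sigma^{(4)}+k\sigma'''=0$$
for polynomials $Q,\ell,k$ of degrees at most $2,1,0$, not all zero. Integrating three times shows that $Q\sigma''+\ell_1\sigma'+k_1\sigma$ is a polynomial, for another such triple $(Q,\ell_1,k_1)$.

By A0, $\sigma'$ and $\sigma''$ decay exponentially, and $\sigma(-\infty)\ne\sigma(\infty)$. So both $k_1$ and the polynomial vanish. Then $Q\not\equiv0$, and $\sigma''/\sigma'=-\ell_1/Q$ is a bounded rational function. It has the same limit at $+\infty$ and $-\infty$, which contradicts the exponential decay of $\sigma'$ at both ends. ∎

### A.2 The ridge

Let $Z=\beta+sG$, $m(\xi)=\mathbb E\sigma(Z)$ and $q(\xi)=\mathbb E\sigma'(Z)=\mathbb Ep(Z)$. For $\gamma>0$ put
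$$H(r_1,\xi)=\gamma\, m(\xi)+r_1q(\xi).$$
Note that $\int\Phi\,d\lambda$, along a given arc of a gradient line, is unchanged when $\Phi$ is multiplied by a positive constant.

**Lemma 7.** *There is $\gamma$ such that the gradient lines of $H$ through $\{0\}\times\Xi$ have the following properties.*

*(i) On a common bounded interval of negative times, $H>0$ and $\int H\,d\lambda>K^3$.*

*(ii) In positive time, $r_1\to\infty$ and $\xi\to0$, uniformly over $\Xi$.*

*Proof.* (i) Integrating $|\sigma''|\le C\sigma'$ gives $\sigma'\le C\sigma$, so $|\partial_\beta m|\le Cm$. Also
$$|s|\,m=(2\pi)^{-1/2}\int\sigma(t)e^{-(t-\beta)^2/2s^2}dt$$
increases with $|s|$, so $-s\,\partial_sm\le m$. Along $\dot\xi=-\nabla m$ we therefore have $|\dot\beta|\le Cm$ and $s\dot s\le m$.

If $\int_0^\infty m\,d\lambda$ were finite, then $\xi$ would stay bounded and $m$ would be bounded below, a contradiction. By compactness of $\Xi$, the integral exceeds $K^3$ by a common finite time. Since $H/\gamma\to m$ locally in $C^2$, (i) holds for large $\gamma$. Fix such a $\gamma$.

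(ii) Since $\dot r_1=q>0$, we may use $r_1$ as time:
$$\frac{d}{dr_1}\frac{|\xi|^2}2=\frac{\gamma\,\xi\cdot\nabla m+r_1\mathbb E[Zp'(Z)]}q.$$
We have $Zp'(Z)\le0$ and $|\nabla m|\le(1+C|s|)q$. Hence $\xi$ is bounded while $r_1$ is bounded, and so $r_1\to\infty$.

Next, $\xi\cdot\nabla m\le\mathbb E[|Z|p(Z)]$. With $c$ from A0 and $r_1$ large, $\gamma|t|\le\frac{cr_1}2\min(t^2,|t|)+C/r_1$ for all $t$. Therefore
$$\frac{d}{dr_1}\frac{|\xi|^2}2\le\frac C{r_1}-\frac{cr_1}2J(\xi),\qquad J(\xi)=\frac{\mathbb E[\min(Z^2,|Z|)p(Z)]}{\mathbb Ep(Z)}.$$
The function $J$ is continuous, and positive for $\xi\ne0$. It is bounded below on $|\xi|\ge1$, because there
$$\mathbb P(\tfrac12<|Z|\le\tfrac32)\ge c\,\mathbb P(|Z|\le\tfrac12).$$
This inequality follows by reflection if $|\beta|\ge\frac12$, and by comparing densities otherwise. Hence $\xi\to0$ uniformly. ∎

By A0, $\nabla q(0)=0$ and $\nabla^2q(0)=p''(0)I\prec0$. So for large $r_1$, the function $H(r_1,\cdot)$ is $cr_1$-strongly concave on a fixed ball around $0$. Apply the implicit function theorem to $q+\gamma m/r_1$. The maximizer $\xi_{r_1}$ on that ball satisfies
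$$|\xi_{r_1}|\le C/r_1,\qquad|d\xi_{r_1}/dr_1|\le C/r_1^2.\tag{1}$$
Its $s$-coordinate is zero by symmetry. We write $\beta_L$ for the bias coordinate of $\xi_L$, with $\beta_L=0$ in the bias-free case.

### A.3 Capturing the gradient lines

Set $\delta=L^{-5/2}$, $X=r_1/L$ and $Y=r_2/\delta$. As $\sigma$ is analytic and not a polynomial, there are $8\le n<n'$ with $\sigma^{(n)}(0)\sigma^{(n')}(0)\ne0$. Put $\sigma_n=\sigma^{(n)}/\sigma^{(n)}(\beta_L)$, and define $\sigma_{n'}$ likewise.

By Lemma 6 and continuity, there is a function $g$ in the span of that lemma whose second-order Taylor polynomial at $(1,\beta_L)$ is $(X-1)^2+(\beta-\beta_L)^2$. We can take it to be a combination of six fixed functions, with coefficients bounded uniformly in $L$. Define the admissible function
$$F=\frac{\gamma\sigma+r_1\sigma'}L+L^{-20}Y\sigma'+Y^2\big(X^{n'-2}\sigma_{n'}-X^{n-2}\sigma_n\big)+\frac{Y^3}3\Big(X^{n-3}\sigma_n-\frac g{\delta^2}\Big)-\frac{Y^4}4X^{n-4}\sigma_n.$$
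The $Y^2$ term keeps $Y$ small until $X$ reaches $1$, and then makes it grow. The last two terms form the peak.

Let $\bar F(r,\xi)=\mathbb EF(r,\beta+sG)$, and let $f$ be the coefficient of $Y^2$ in $\bar F$. Near the peak use the coordinates
$$\zeta=(\zeta_1,\zeta')=\delta^{-1}(X-1,\ \xi-\xi_L).$$
For bounded $(\zeta,Y)$, Taylor expansion gives
$$\begin{aligned}\bar F&=\frac HL+L^{-20}Yq+Y^2f+\frac{Y^3}3\big(1-|\zeta|^2+O(\delta)\big)-\frac{Y^4}4\big(1+O(\delta)\big),\\ f&=(n'-n)\delta\zeta_1+O(\delta|\zeta'|+\delta^2).\end{aligned}\tag{2}$$
Here $f$ and the two $O(\delta)$ terms are functions of $\zeta$ with $C^2$ norm $O(\delta)$. Thus, up to an additive constant $q(0)+o(1)$, the function $\bar F$ is $O(\delta)$-close in $C^2$ to
$$W(\zeta,Y)=\tfrac13Y^3(1-|\zeta|^2)-\tfrac14Y^4.$$
The only critical point of $W$ with $Y>0$ is $(0,1)$. Its Hessian there has eigenvalues $-\frac23$ and $-1$.

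**Lemma 8.** *The gradient lines of $\bar F$ through $\{0\}\times\Xi$ satisfy Lemma 7(i) with $\bar F$ in place of $H$. They converge uniformly to a local maximum $\theta_\circ$ with $s=0$ and $(\zeta,Y)=(0,1)+O(\delta)$.*

*Proof.* We follow the gradient flow of $L\bar F$. While $|X|\le2$, $\xi$ is bounded and $|Y|\le L^{-13}\log L$, it reads
$$(\dot r_1,\dot\xi)=\nabla H+O(L^{-24}),\qquad\dot Y=L^{-14}(q+o(1))+2L^6fY.\tag{3}$$

*Step 1: bounded times.* For bounded $r_1$ we have $f=O(L^{-6})$, because $n\ge8$. On any bounded time interval, forward or backward, (3) therefore gives $Y=O(L^{-14})$, and $(r_1,\xi)$ tends to a gradient line of $H$ as $L\to\infty$. This proves the first assertion. Also $Y>0$ at positive times.

*Step 2: along the ridge.* By Lemma 7(ii), every line is well inside the ball of concavity once $r_1$ is a large constant. From then on $\dot r_1\asymp1$, and (1) and (3) give
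$$\tfrac d{d\lambda}|\xi-\xi_{r_1}|\le-cr_1|\xi-\xi_{r_1}|+Cr_1^{-2}.$$
So the line stays in that ball, and $|\xi-\xi_{r_1}|\le Cr_1^{-3}$. For $0\le X\le1$ it follows that
$$f\le X^{n-2}\big(-(1-X)+C|\xi-\xi_L|\big),\qquad|\xi-\xi_L|\le C(1-X)/r_1+Cr_1^{-3}.$$
Since $L^{-3}=o(\delta)$, we get $f\le0$ from a constant value of $r_1$ until $X=1-\delta/4$. Step 1 covers the time before that value. The whole passage takes time $O(L)$, so $0<Y\le CL^{-13}$, which justifies the use of (3). At its end, $\zeta_1=-\frac14$ and $\zeta'=o(1)$.

*Step 3: capture.* Rescale time so that
$$\dot Y=\partial_Y\bar F,\qquad\dot\zeta'=\nabla_{\zeta'}\bar F,\qquad\dot\zeta_1=L^{-2}\partial_{\zeta_1}\bar F.$$
Consider the box
$$\mathcal Q=\{-\tfrac14\le\zeta_1\le\tfrac12,\ |\zeta'|\le c_0,\ 0\le Y\le2\}.$$
Choose $c_0\le\frac18$ so small that $f\ge\delta/8$ on the part of $\mathcal Q$ where $\zeta_1\ge\frac14$. On $\mathcal Q$, (2) gives
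$$\begin{aligned}\partial_Y\bar F&=L^{-20}q+2fY+Y^2(1-|\zeta|^2-Y+O(\delta)),\\
\partial_{\zeta_1}\bar F&=\delta q-\tfrac23Y^3\zeta_1+O(\delta Y^2),\\
\zeta'\cdot\nabla_{\zeta'}\bar F&\le-(c\delta^2+\tfrac23Y^3)|\zeta'|^2+O(\delta^2/L+\delta Y^2).\end{aligned}$$
The last line uses the concavity of $H(L,\cdot)$ and the bound $|\nabla q|\le C/L$ on $\mathcal Q$.

Note that $\delta Y^2\le\delta^{1/3}(\delta^2+Y^3)$. Hence the flow points inward on $\partial\mathcal Q$, except possibly where $\zeta_1=\frac12$ and $Y<\frac12$. For $Y\le\frac12$, the bracket in the first line exceeds $\frac15$. In particular $Y$ cannot cross $\frac12$ downward.

To exit, a line must therefore go from $\zeta_1=\frac14$ to $\zeta_1=\frac12$ with $Y<\frac12$ throughout. This takes time at least $cL^2/\delta$. During that time $\dot Y\ge cL^{-20}+\delta Y/4$, which forces $Y>\frac12$. So no line exits.

At a critical point in $\mathcal Q$, the equation $\partial_{\zeta_1}\bar F=0$ forces $Y\ge c\delta^{1/3}$. If also $Y\le\frac12$, then $\partial_Y\bar F\ge Y^2/5-C\delta Y>0$, a contradiction. For $Y\ge\frac12$, comparison with $W$ gives exactly one critical point $\theta_\circ$. It is a nondegenerate maximum within $O(\delta)$ of $(0,1)$, and it has $s=0$ by symmetry. All the lines converge to it, uniformly by compactness of $\Xi$. ∎

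### A.4 Proof of Proposition 4

Undo the scalings in the comparison with $W$. On a Euclidean ball of radius $c\delta$ around $\theta_\circ$, in the variables $(r,\beta)$,
$$-3L^5I\preceq\nabla^2F\preceq-\tfrac13L^3I.$$
This holds in the bias-free case too, since $F$ is still a function of $\beta$ with the same Taylor expansion. For $r$ in this range and arbitrary $\beta$, the Hessian is $O(L^{10})$.

The second derivative of $\tilde F$ in a unit direction $(\dot r,\dot\beta,\dot w^\perp)$ is $\mathbb E[V^{\mathsf T}\nabla^2F\,V]$, where $V=(\dot r,\dot\beta+\dot w^\perp\cdot x^0)$. We have $1\le\mathbb E|V|^2\le2$ and $\mathbb E|V|^4\le C$. The radius of $\mathcal B$ is $\delta L^{-1/4}$. So on $\mathcal B$, the argument of $F$ leaves the ball of radius $c\delta$ with probability at most $2e^{-c\sqrt L}$. Hence
$$-7L^5I\preceq\nabla^2\tilde F\preceq-\tfrac14L^3I\quad\text{on }\mathcal B.$$
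Also $\nabla\tilde F(\theta_\circ)=0$ and $\tilde F(\theta_\circ)=q(0)+\frac1{12}+o(1)$. Lemma 5 now gives (L2) for $h_B$, with room to spare, when $B$ is large.

The function $h_B$ is invariant under permutations within blocks and under sign changes of the other coordinates. Its gradient lines from $\{0\}\times\Xi$ therefore stay in the $(r,\xi)$ subspace, where $\tilde F=\bar F$. Lemmas 5 and 8 and Grönwall's inequality give (L1).

Finally, replacing $h$ by $h'$ changes the potentials by $O(\|h-h'\|)$ in $C^2$, uniformly in $d$. Take $\mathcal U_0$ to be a small ball around $h_B$. ∎

## Appendix B. The flow is trapped: proof of Theorem 1(a)

Let $h\in\mathcal U_0$ and $h_*=Mh$, and let $\kappa(t)$ be as in Theorem 1(a). We treat both versions of (GF). For the $d$-dimensional flow, we assume that every initial weight vector satisfies
$$\|w\|_\infty\le\iota,\qquad\big||w|-s_0\big|\le\iota,\tag{4}$$
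where $\iota>0$ is small in terms of $\mathcal U_0$ and $s_0$.

### B.1 Collapse

**Lemma 9.** *There is $T\ge1$ such that the following holds for all large $M$, uniformly over $h\in\mathcal U_0$. Up to time $t_0=T/M$, the output weights are bounded independently of $M$. At time $t_0$, every neuron satisfies*
$$|\theta-\theta_\circ|\le6L^{-3},\qquad a_0\le a/M\le\tfrac98a_0,$$
*for a common number $a_0\asymp T/M$.*

*Proof.* Constants in this proof may depend on $\mathcal U_0$ and $T$. Use the time $\tau=Mt$. On $[0,T]$, Grönwall's inequality bounds the output weights independently of $M$. So each neuron solves, up to an error $O(1/M)$ in the vector field,
$$a'=\Phi_h(\theta),\qquad\theta'=\kappa\,a\,\nabla\Phi_h(\theta),\qquad\tfrac1{2K}\le\kappa\le K.\tag{5}$$

A solution of (5) has $\theta=\Gamma(\lambda)$ with $\lambda'=\kappa a$. If $a$ starts negative, then as long as $a<0$ and $\lambda\ge-\lambda_-$,
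$$a^2\le K^2-\frac2K\int_\lambda^0\Phi_h(\Gamma).$$
By (L1), $\lambda$ never reaches $-\lambda_-$. Since $\Phi_h$ increases along $\Gamma$, we have $a'>c_-$ at all times, whatever the initial sign. Thus $\lambda\to\infty$ uniformly.

By (L1) and (L2), $\theta$ tends uniformly to the maximizer $\theta_h$ of $\Phi_h$ in $\mathcal B$, and $|\theta_h-\theta_\circ|\le5L^{-3}$. Consequently $a/\tau\to\Phi_h(\theta_h)$ uniformly. Choose $T$ large and then $M$ large. This proves the dimension-free case.

In dimension $d$, write $w=(u,v)$, where $v$ holds the irrelevant coordinates. For a unit vector $e$ and bounded $s$,
$$\begin{aligned}\Phi_h^d(u,se,\beta)&=\Phi_h(u,\beta,s)+O(\|e\|_\infty),\\ \nabla\Phi_h^d(u,se,\beta)&=(\nabla_u\Phi_h,\ e\,\partial_s\Phi_h,\ \partial_\beta\Phi_h)+O(\|e\|_\infty).\end{aligned}\tag{6}$$
Indeed, Lindeberg replacement of $e\cdot x$ by $G$ costs $O(\sum_i|e_i|^3)$. For the $v$-derivatives, use in addition
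$$\mathbb E[x_i\psi(s\,e\cdot x)]=se_i\,\mathbb E\psi'(s\,e\cdot x)+O(e_i^2),$$
valid when $\psi''$ is bounded, and Gaussian integration by parts.

Take $e$ to be the direction of the initial $v$. By (4) and (6), embedding a solution of (5) as $(a,u,se,\beta)$ gives an approximate solution in dimension $d$, with error tending to zero with $\iota$. Grönwall's inequality finishes the proof. If $s_0=0$, then $s\equiv0$ and the embedding is exact. ∎

### B.2 Stability

From now on we divide the output weights and labels by $M$. The target becomes $h$, and $\kappa$ becomes $\bar\kappa=M^2\kappa$.

On $\mathcal B$ we have $\|\phi_\theta\|\ge\sigma(-2)/2$. Let $\theta_*$ maximize $\Phi_h(\theta)/\|\phi_\theta\|$ on $\mathcal B$, using $\Phi_h^d$ in dimension $d$. By (L2), $|\theta_*-\theta_\circ|\le CL^{-3}$, so $\theta_*$ is an interior point. Put
$$\phi_*=\phi_{\theta_*},\qquad c_\phi=\|\phi_*\|^2,\qquad A=\Phi_h(\theta_*)/c_\phi,\qquad U_*(\theta)=\langle h-A\phi_*,\phi_\theta\rangle.$$
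Then $A\asymp1$, $U_*(\theta_*)=0$ and $\nabla U_*(\theta_*)=0$. With $\Delta=\theta-\theta_*$ and $\Lambda=L^3/6$, (L2) gives
$$|U_*|\le CL^5|\Delta|^2,\qquad\Delta\cdot\nabla U_*\le-\Lambda|\Delta|^2\qquad\text{on }\mathcal B.\tag{7}$$

Let $\bar a$ be the average output weight, let $\alpha=\bar a-A$, and let $D$ be the supremum of $|\Delta|$ over the neurons. If $0<a\le4A$ for all neurons, then $\hat f-A\phi_*=\alpha\phi_*+O(D)$ in $L^2$. So at every neuron, $U(\theta)=\langle h-\hat f,\phi_\theta\rangle$ satisfies
$$U=U_*-\pi+O\big(D(|\alpha|+D)\big),\qquad\nabla U=\nabla U_*+O(|\alpha|+D).\tag{8}$$
Here $\pi=\langle\hat f-A\phi_*,\phi_*\rangle=c_\phi\alpha+O(D)$ is common to all neurons.

**Lemma 10.** *Let $\psi(t)=(1+c_\phi(t-t_0)/2)^{-1}$. There is a constant $C_1$ such that, for large $M$, all $t\ge t_0$ and all neurons,*
$$|\alpha|\le2A\psi,\qquad D\le C_1L^{-3}\psi,\qquad\bar a\ge a_0/2,\qquad|a-\bar a|\le\bar a/3.$$
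*Moreover, any two output weights differ by at most $a_0/8+C/L$.*

*Proof.* The four bounds hold strictly at $t_0$. We assume them up to some time and improve each one. They imply $0<a\le4A$ and $\theta\in\mathcal B$. Put $t_1=\min(t-t_0,1)$.

By (7) and (8), $\dot\alpha=-c_\phi\alpha+O(\psi/L)$. Therefore
$$\alpha(t)=\alpha(t_0)e^{-c_\phi(t-t_0)}+O(\min(t_1,\psi)/L).$$
Since $-A\le\alpha(t_0)\le-A/2$, this gives $|\alpha|\le\frac32A\psi$ and $\bar a\ge a_0+ct_1$.

The term $\pi$ cancels between two neurons, so their output weights separate at rate $O(\psi^2/L)$. Their difference is at most $a_0/8+Ct_1/L\le\bar a/4$.

Finally, suppose that a neuron has $|\Delta|=\frac12C_1L^{-3}\psi$. If $C_1$ is large, (7) and (8) give
$$\frac d{dt}\log|\Delta|\le-\frac{\bar\kappa a\Lambda}2\le-\frac{cM}{1+t}<\frac d{dt}\log\psi.$$
Hence $D\le\frac12C_1L^{-3}\psi$. ∎

*Proof of Theorem 1(a).* Let $\mathcal U$ consist of the functions $Mh$ with $h\in\mathcal U_0$ and $M>M_0$ that have no zero coefficient, where $M_0$ is large. In the original units, Lemmas 9 and 10 give $\|\hat f_t\|\le CM$ at all times. The Hessian bound in (L2) forces $\|h\|\ge cL^3$. Thus
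$$R\ge(1-CL^{-3})^2\|h_*\|^2,\tag{9}$$
and it remains to take $L$ large in terms of $\varepsilon$. ∎

## Appendix C. SGD is trapped: proof of Theorem 1(b)

We keep the units and notation of Appendix B.2. Constants $C_*,c_*$ may depend on $L,h,M$, but not on $d,N,b,\eta$. Enlarging $M_0$, we may assume that $\bar\kappa\ge1+\|h\|_\infty$ and that labels are bounded by $1+\|h\|_\infty$.

**Lemma 11.** *There are $\varsigma,c_*>0$ with the following property. Suppose that $d\ge1/c_*$, $N\le e^{c_*d}$ and $\eta\le c_*\min(1,b/d)$. Start (SGD) from a state with $D,|\alpha|\le\varsigma$ and $|a_i-a_j|\le A/8$ for all $i,j$. Then, with probability at least $1-e^{-c_*d}$, we have $|a_j-A|\le A/2$ for all $j$ during the next $e^{c_*d}$ steps.*

*Proof.* Let $d'=d+1$ with biases and $d'=d$ without. Define
$$\Sigma=\mathbb E\big[(y-A\phi_*)^2\sigma'(w_*\cdot x+\beta_*)^2\big],\qquad\nu=\frac{\bar\kappa\eta d'\Sigma}b,\qquad\varrho_k^2=\varsigma^2\Big(1-\frac{\eta c_\phi}2\Big)^k+\frac\nu\Lambda.$$
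The function $h-A\phi_*$ is bounded and has norm at least $1$. Also $\sigma'>0$ and $|\theta_*|\le C_*$. So $1/C_*\le\Sigma\le C_*$, and
$$\eta/b\le C_*\nu/d\le C_*\varrho_k^2/d.\tag{10}$$
We can make $\eta$ and all the $\varrho_k$ as small as needed by the choice of $\varsigma$ and $c_*$.

Let $k_*$ be the first step at which one of the bounds
$$D\le C_2\varrho_k,\qquad|\alpha|\le C_3\varrho_k,\qquad\max_j|a_j-A|\le A/2\tag{11}$$
fails. Here $C_2^2=4+3A$, and $C_3$ is chosen in Step 3. All martingale differences below are set to zero from step $k_*$ on.

*Step 1: the noise.* Write one step for one neuron as
$$a^+=a+\eta(U+\mathsf n^a),\qquad\Delta^+=\Delta+\eta\bar\kappa a(\nabla U+\mathsf n).$$
Given the past, $\mathsf n^a$ and every unit projection of $\mathsf n$ are centered and sub-Gaussian, with variance proxy $C_*/b$.

We also need concentration of $|\mathsf n|^2$. Write $b\,\mathsf n=\sum_{i\le b}Z_i$, where the $Z_i$ are i.i.d. and centered, with $|Z_i|\le C_*\sqrt d$. Let $S_i$ be the partial sums. The maximal Azuma inequality and a net of the sphere give $\max_i|S_i|\le C_*\sqrt{bd}$, except with probability $e^{-d}$. Moreover,
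$$|\mathsf n|^2-\mathbb E|\mathsf n|^2=b^{-2}\sum_{i\le b}\big(2S_{i-1}\cdot Z_i+|Z_i|^2-\mathbb E|Z_i|^2\big).$$
Let $\chi$ be the right side with each $S_{i-1}$ that exceeds the bound replaced by $0$. Then $\eta\chi$ is centered and sub-Gaussian, with proxy
$$C_*\eta^2(bd+d^2)/b^3\le C_*\varrho_k^2/b.$$
We work on the event that no replacement ever occurs.

Before step $k_*$ we have $|\nabla U|\le C_*\varrho_k$. Since $|x|^2=d$ exactly, the quantity $\eta\bar\kappa\,\mathbb E|\mathsf n|^2$ differs from $\nu$ by at most $C_*(\nu\varrho_k+\eta\varrho_k^2)\le\varrho_k^2$. Expanding the square and using (8),
$$|\Delta^+|^2-|\Delta|^2=\eta\bar\kappa a\big[2\Delta\cdot\nabla U_*+a\nu+O(\varrho_k^2)+\mathsf m\big].\tag{12}$$
Here $\mathsf m$ is a martingale difference with proxy $C_*\varrho_k^2/b$.

*Step 2: the first layer.* By (7) and (12), $|\Delta|^2$ contracts by a factor of at most $1-\eta\bar\kappa A\Lambda$, apart from the last three terms. Unrolling the recursion gives, for $k\le k_*$,
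$$|\Delta_k|^2\le(1+3A+C/\Lambda)\varrho_k^2+\mathsf M_k.$$
The weighted martingale sum $\mathsf M_k$ has proxy $C_*\eta\varrho_k^2/b\le C_*\varrho_k^4/d$, by (10). Except with probability $2e^{-d/C_*}$, it is at most $\varrho_k^2$. Then $|\Delta_k|<C_2\varrho_k$.

*Step 3: the average output weight.* By (7) and (8),
$$\alpha^+=(1-\eta c_\phi)\alpha+O(\eta C_2\varrho_k)+\eta\,\overline{\mathsf n^a},$$
with an implicit constant that does not involve $C_3$. After unrolling, the martingale sum has proxy $C_*\eta/b\le C_*\varrho_k^2/d$. So for $k\le k_*$, except with probability $2e^{-d/C_*}$, we have $|\alpha_k|\le(2+CC_2)\varrho_k$. Take $C_3=3+CC_2$.

*Step 4: differences of output weights.* Consider the corrected weight
$$\tilde a=a-\frac{|\Delta|^2}{4\bar\kappa a}.$$
Since $U_*$ and its gradient vanish at $\theta_*$,
$$|U_*-\tfrac12\Delta\cdot\nabla U_*|\le C_*|\Delta|^3\le\varrho_k^2.$$
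Also $|a^+-a|\le C\eta\bar\kappa$, and $|\Delta^+|\le C_2\varrho_k$ by Step 2. So the change in the denominator of $\tilde a$ contributes only $O(\eta\varrho_k^2)$. When we combine (8) and (12), the terms involving $U_*$ cancel:
$$\tilde a^+-\tilde a=\eta\Big[-\pi-\frac\nu4\tilde a+O(\varrho_k^2)+\mathsf n^a-\frac{\mathsf m}4\Big].$$

The term $\pi$ cancels between two neurons, so $\tilde a_i-\tilde a_j$ contracts by the factor $1-\eta\nu/4$. The accumulated error is at most
$$C\eta\sum_{l<k}(1-\eta\nu/4)^{k-1-l}\varrho_l^2\le C(\varsigma^2+1/\Lambda).$$
The martingale sum has proxy $C_*\eta/(b\nu)\le C_*/d$. Hence $|a_i-a_j|\le A/4$ for $k\le k_*$, except with probability $2e^{-d/C_*}$. With Step 3, this gives $|a_j-A|<A/2$.

Take a union bound over all pairs of neurons and all $k\le e^{c_*d}$. For small $c_*$, with probability at least $1-e^{-c_*d}$, all three bounds in (11) hold at every step $k\le\min(k_*,e^{c_*d})$. Thus $k_*>e^{c_*d}$. ∎

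*Proof of Theorem 1(b).* Here $c$ denotes the constant of the theorem, which we decrease as needed. By sub-Gaussian tail bounds and Bernstein's inequality, (4) holds for all $N\le e^{cd}$ neurons, except with probability $e^{-\Omega(d)}$.

Run the $d$-dimensional flow from the same initialization. By Lemmas 9 and 10, it always has $|a_j|\le4A$. At a time $T'$ independent of $d$ and $N$, it has $D,|\alpha|\le\varsigma/2$ and $|a_i-a_j|\le A/16$.

Compare SGD with this flow in the norm $\max_j(|a_j|+|\theta_j|)$, stopping if some $|a_j|$ exceeds $5A$. The drift is bounded and $C_*$-Lipschitz in this region. By the maximal Azuma inequality and a net of the sphere, the accumulated noise up to time $T'$ is at most $C_*\sqrt{T'\eta d/b}$, except with probability $Ne^{-d}$. Grönwall's inequality bounds the distance by
$$C_*e^{C_*T'}\big(\eta+\sqrt{\eta d/b}\big).$$
For small $c$, SGD is never stopped and reaches a state covered by Lemma 11. So $\max_j|a_j|\le5A$ for the first $e^{cd}$ steps, and (9) applies. ∎

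## Appendix D. Proofs for Section 4

*Proof of Proposition 2.* Let $h_0=\mathbb Eh_*$ and $h_1=\mathbb E[h_*z]$. The initial dimension-free output is zero. So one step takes the neuron with output weight $a$ and $\xi=(\beta,s_0)$ to
$$\theta^1(a,\beta)=(0,\xi)+\kappa\eta a\,\big(q(\xi)h_1,\ h_0\nabla m(\xi)\big).$$
Fix $\beta$ in the support of $\mu_\beta$. We claim that, for almost every $h_*$, the functions $\phi_{\theta^1(a,\beta)}$ with $|a|\le1$ span $\mathbb R^{2^P}$.

Their Taylor coefficients at $a=0$ are polynomials in $(h_0,h_1)$. It suffices to find one $(h_0,h_1)$ for which these coefficients span. Let $\tilde\sigma(t)=\mathbb E\sigma(t+\beta+s_0G)$, a bounded, analytic, increasing function. Choose $h_1$ so that the numbers $h_1\cdot z$ are distinct. Recall that $\det(t_i^{n_j})\ne0$ for distinct $t_i>0$ and distinct exponents $n_j$.

- Suppose the even part of $\tilde\sigma$ is not constant. Then infinitely many even and infinitely many odd derivatives $\tilde\sigma^{(n)}(0)$ are nonzero. Take $h_0=0$. The $n$-th coefficient is a nonzero multiple of $\tilde\sigma^{(n)}(0)(h_1\cdot z)^n$. These span the even and the odd functions of $z$.
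- Suppose the even part is constant. By our assumption and the injectivity of Gaussian convolution, the network has biases. Also $\partial_sm=s_0\tilde\sigma''(0)=0$. The coefficients are nonzero multiples of $\tilde\sigma^{(n)}(0)(h_0+h_1\cdot z)^n$, and these span when $h_0$ is large.

This proves the claim. By continuity, $\mathbb E[\phi_{\theta^1}\otimes\phi_{\theta^1}]$ is positive definite. Hence $h_*=\mathbb E[a^\star(a,\beta)\phi_{\theta^1(a,\beta)}]$ for a bounded function $a^\star$.

Now let $d,N,b/d\to\infty$. The initial output has mean square $O(1/N)$, and the gradient noise has mean square $O(d/b)$. By (6), each neuron after one step is close in mean square to the embedding of $\theta^1(a_j,\beta_j)$ along its own initial direction. These embedded neurons are i.i.d., with symmetric irrelevant weights. By the central limit theorem and the law of large numbers, the output weights $a_j^\star=a^\star(a_j,\beta_j)$, evaluated at the initial parameters, achieve risk $o(1)$ in probability.

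With the first layer frozen, $R/2$ is convex and $\|\sigma\|_\infty^2$-smooth for the norm $(N^{-1}\sum_ja_j^2)^{1/2}$. So $k$ population gradient steps give risk at most $R(a^\star)+C/(\eta k)$, with $C$ independent of $d,N,b,k$. Choose $k$ so that the last term is below $\varepsilon/2$. For this fixed $k$, the effect of batch noise vanishes as $b\to\infty$. ∎

*Proof of Proposition 3.* Write $Q(t)=Q_0+Q_2(t-t_1)^2$ with $Q_0>0$ and $Q_2\ge0$, and write $\ell(t)=\ell_0+\ell_1t$. Let $\Phi(\theta)=\langle g,\phi_\theta\rangle$ and $\vartheta=(w,\beta-t_1)$. Since $x_i^2=1$, the equation for $\sigma$ becomes
$$\frac{Q_0}{d+1}\operatorname{tr}\nabla^2\Phi+Q_2\,\vartheta^{\mathsf T}\nabla^2\Phi\,\vartheta-\ell_0\,\partial_\beta\Phi-\ell_1\,\theta\cdot\nabla\Phi=0.$$
This is locally uniformly elliptic and has no term of order zero. By Hopf's strong maximum principle, $\Phi$ is constant near any local extremum, and hence everywhere by analyticity.

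Differentiating at $w=0$ once in $\beta$ and once in each $w_i$, $i\in S$, then gives $\hat g(S)\sigma^{(|S|+1)}\equiv0$ for every $S\subseteq[d]$. As $\sigma$ is not a polynomial, $g=0$. ∎
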